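# A short proof that feature selection in clustering is NP-complete, even with two given centres

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the $q$-variable selection problem, units and cluster centres are given, together with their dissimilarities on each feature. One must choose $q$ features so that the total dissimilarity between the units and their nearest centres is as small as possible. Benati, García, and Puerto proved this problem NP-complete by a big-$M$ reduction from the $p$-median problem. We give a shorter proof, in which the objective function counts the edges induced by a set of vertices in a graph. The proof needs only two centres, 0–1 dissimilarities and threshold zero. It follows that, for general non-negative dissimilarities, no polynomial-time algorithm guarantees a finite approximation ratio unless P = NP. An affine change of the same instance shows that the exact two-centre problem remains NP-complete for absolute or squared differences computed from a data matrix.

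**KEYWORDS** Cluster analysis; feature selection; NP-completeness; independent set

## 1. Introduction

Features that carry no information about group membership can hide the clusters of a data-set. Benati, García, and Puerto (2017) proposed to remove them by fixing tentative cluster centres and keeping the $q$ features that bring the units closest to these centres. Their main theoretical result, Theorem 1 of that paper, is that this *$q$-variable selection problem* is NP-complete. The related work falls into two groups, according to whether the centres are decisions or data.

In the first group, features and centres are chosen together. The model of Benati and García (2014) extends the $p$-median problem and inherits its difficulty. Bandyapadhyay, Fomin, Golovach, and Simonov (2021) study categorical data under the Hamming distance, and prove W[1]-hardness even for binary data and zero cost. That result needs an unbounded number of clusters, since they also solve the binary zero-cost case in polynomial time when this number is fixed.

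In the second group, to which our problem belongs, the centres are given. The only earlier hardness proof that we know is that of Benati et al. (2017). It starts from the $p$-median problem (Kariv & Hakimi, 1979) and creates a feature and a centre for each candidate median. A large constant $M$ ties each centre to its own feature. The proof then shows that no unit is assigned to a centre whose feature was rejected, and that the two objective functions differ by $n(p-1)M$, where $n$ is the number of units.

In this paper, we start from the independent set problem. Vertices become features, edges become units, and *two centres stand for the two ends of an edge*. The objective function is then the number of edges with both ends selected. There is no large constant, no assignment to exclude and no offset to compute. The conclusion is also stronger, because the earlier reduction uses as many centres as features.

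The ingredients are familiar. Encoding a graph by its incidence matrix is a standard device, and, as we recall it, the lower bound of Bandyapadhyay et al. (2021) also treats independent sets in this way. Feige (2014) uses oriented edges and signed entries in a hardness proof for a different two-cluster problem. That the minimum of two 0–1 variables is their product underlies the classical linearisation of Fortet (1960). Our contribution is to split the incidence matrix between two given centres.

Section 2 contains the complete proof. Its two subsections give consequences that the proof does not use.

## 2. Problem formulation

We keep the notation of Benati et al. (2017). There are units $U=\{1,\dots,n\}$, features $V=\{1,\dots,m\}$ and centres $R=\{1,\dots,r\}$. The input gives a dissimilarity $d_{ijk}\ge 0$ between unit $i$ and centre $k$ on feature $j$. For $Q\subseteq V$, put

$$
d_{ik}(Q)=\sum_{j\in Q}d_{ijk},\qquad D(Q)=\sum_{i\in U}\min_{k\in R}d_{ik}(Q).
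$$

As usual in statements about NP, the input numbers are rationals written in binary.

**[$q$-variable selection]:** Given the array $(d_{ijk})$, an integer $1\le q\le m$ and a threshold $\alpha\ge0$, decide whether some $Q\subseteq V$ with $|Q|=q$ satisfies $D(Q)\le\alpha$.

The only result that we quote is the NP-completeness of the next problem, which is the clique problem of Karp (1972) stated for the complementary graph.

**[independent set]:** Given a simple graph $G=(V,E)$ and an integer $1\le q\le |V|$, decide whether some $Q\subseteq V$ with $|Q|=q$ satisfies $e(Q)=0$, where $e(Q)$ is the number of edges with both ends in $Q$.

**Theorem 1:** *The $q$-variable selection problem is NP-complete. It remains so when $r=2$, every $d_{ijk}\in\{0,1\}$ and $\alpha=0$.*

**Proof:** The problem is in NP, because $D(Q)$ can be evaluated in polynomial time from its definition.

Given an instance $(G,q)$ of independent set, list the edges as $\{v_{i1},v_{i2}\}$, $i=1,\dots,n$. Take the vertices as features and the edges as units, keep the same $q$, and set $R=\{1,2\}$, $\alpha=0$ and

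$$
d_{ijk}=\begin{cases}1,&\text{if } j=v_{ik},\\ 0,&\text{otherwise.}\end{cases}\tag{1}
$$

This takes polynomial time. For any $Q\subseteq V$, the value $d_{ik}(Q)$ is $1$ if $v_{ik}\in Q$ and $0$ otherwise. Hence $\min\{d_{i1}(Q),d_{i2}(Q)\}$ is $1$ if both ends of edge $i$ lie in $Q$, and $0$ otherwise. Summing over $i$ gives

$$
D(Q)=e(Q).\tag{2}
$$

Thus a set $Q$ of $q$ features satisfies $D(Q)\le0$ if, and only if, it is an independent set of $G$. □

Little is concealed in the choice of the starting problem, as Karp's reduction from satisfiability (Cook, 1971) takes only a few lines. Given a formula with $q$ clauses, create a vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or are complementary literals. An independent set of size $q$ is a choice of one literal from each clause, no two of them complementary. Such a choice exists exactly when the formula is satisfiable.

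### 2.1. Number of centres and approximation

The number of centres in Theorem 1 cannot be lowered unless P = NP. For $r=1$ we have $D(Q)=\sum_{j\in Q}\sum_{i\in U}d_{ij1}$, so it is optimal to select the $q$ features with the smallest totals $\sum_{i\in U}d_{ij1}$.

Since the threshold in Theorem 1 is zero, the theorem also limits the worst-case guarantees of heuristics.

**Corollary 1:** *Unless P = NP, no polynomial-time algorithm always returns a set of $q$ features whose value is within a finite factor of the optimum. This holds even for two centres and 0–1 dissimilarity arrays, and even if the factor may depend on the instance.*

**Proof:** Such an algorithm returns a set of value zero exactly when the optimum is zero. It would therefore decide the restricted problem of Theorem 1. □

### 2.2. Dissimilarities computed from a data matrix

The problem, as defined by Benati et al. (2017), accepts any array of dissimilarities. In applications, the array is usually computed from the value $s_{ij}$ of feature $j$ on unit $i$ and the coordinate $c_{kj}$ of centre $k$. Up to an affine change, the array (1) has this form.

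**Corollary 2:** *Fix $t\in\{1,2\}$. The $q$-variable selection problem is NP-complete for the dissimilarities $|s_{ij}-c_{kj}|^t$, even if every $s_{ij}\in\{-2,0,2\}$ and the only centres are $c_1=(1,\dots,1)$ and $c_2=(-1,\dots,-1)$. Here the threshold $\alpha$ is part of the input.*

**Proof:** Membership in NP is as before. With the edges listed as in Theorem 1, let $s_{ij}=-2$ if $j=v_{i1}$, let $s_{ij}=2$ if $j=v_{i2}$, and let $s_{ij}=0$ otherwise. Then $|s_{ij}-c_{kj}|$ equals $3$ if $j=v_{ik}$ and $1$ otherwise. Therefore

$$
|s_{ij}-c_{kj}|^t=1+(3^t-1)\,d_{ijk},
$$

with $d_{ijk}$ as in (1). By (2), a set $Q$ of $q$ features now has value $nq+(3^t-1)\,e(Q)$. This is at most $\alpha=nq$ if, and only if, $Q$ is independent. □

Corollary 2 concerns exact solution only. Because of the term $nq$, the argument of Corollary 1 does not extend to these instances.

## 3. Conclusions

The NP-completeness of $q$-variable selection follows from the single identity $D(Q)=e(Q)$. The difficulty does not depend on having many centres or large coefficients. It appears as soon as each unit can choose between two centres, and it persists for the Manhattan and squared Euclidean distances. How well the problem can be approximated for these two distances is a question that our argument does not settle.
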